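# Bounded Helmholtz Moments for Mixture Estimation under Unknown Heavy-Tailed Isotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the centers and weights of a $k$-component mixture in $\mathbb R^d$, $d\ge2$, when the noise is rotationally symmetric and otherwise unknown. Its law may vary between components and between observations, and it need only have a bounded moment of some order $\alpha>0$. Existing minimax theory requires a known or parametric noise law. We use bounded solutions of the Helmholtz equation, on which every isotropic noise acts as multiplication by a scalar. With no separation assumption and no lower bound on the weights, we prove that the minimax Wasserstein error from $n$ samples is
$$
(d/n)^{1/4}+n^{-1/(4k-2)}+n^{-\alpha/(\alpha+2k-2)}.
$$
The optimal rate for known Gaussian noise is therefore attainable in all dimensions $d\ge2$ exactly when $\alpha\ge(2k-2)/(4k-3)$. Half a moment suffices for every $k$. For separated mixtures in fixed dimension, the centers can be estimated at rate $n^{-1/2}$ for every $\alpha>0$, whereas the weights can be estimated at that rate exactly when $\alpha\ge2k-2$.

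## 1 Introduction

Recovering $k$ centers and their weights from unlabeled noisy samples is the basic statistical problem behind clustering. For standard Gaussian noise and arbitrarily close centers, the minimax Wasserstein error is $(d/n)^{1/4}+n^{-1/(4k-2)}$ [7, 12, 21]. In practice the shape of a cluster is seldom known, differs between clusters, and may be heavy-tailed. Semiparametric mixture estimation asks whether symmetry of the noise can replace knowledge of its law [2, 15]. The classical answers cover two or three components of identical shape on the line. To our knowledge, the minimax rate for general $k$ with unknown symmetric components has been open in every dimension. We determine it for rotational symmetry in all dimensions $d\ge2$.

Our estimator never reconstructs the noise distributions. It uses statistics in which each infinite-dimensional noise law is reduced to one number per frequency, and that number changes a weight without moving a center.

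The standard approaches each meet an obstacle. Deconvolved moments require the noise law [21]. Fitting a larger parametric family can be costly: unrestricted Gaussian covariances already slow the rate for the centers to $n^{-1/(8k-4)}$ [22]. Harmonic polynomials are unbiased under isotropic noise, but those of degree $2k-1$ need $4k-2$ noise moments to have finite variance. Bounded harmonic functions offer no substitute, since they are constant.

We replace the Laplace equation by the Helmholtz equation $\Delta h+r^2h=0$, which has many bounded solutions. One fixed frequency $r$ locates the centers but distorts their weights. Lower frequencies reduce the distortion at the price of a larger variance. We show that they are needed only up to order $k-1$, rather than $2k-1$, and this gives the sharp tail exponent.

**Contributions.**

1. **Minimax rate and moment threshold.** We give matching upper and lower bounds for all $k\ge2$, $d\ge2$ and $\alpha>0$, with no logarithmic gap (Theorem 2.1).
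2. **Stability of bounded moments.** Every complex polynomial can be replaced by bounded Helmholtz solutions with a small pointwise *relative* error. This yields an inverse inequality that is uniform over colliding centers (Lemma 3.1, Theorem 3.4).
3. **Different rates for centers and weights.** For separated mixtures, heavy tails affect only the rate for the weights (Theorem 4.2).
4. **Dimension reduction without second moments.** Radially truncated PCA finds the span of the centers at the Gaussian rate (Theorem 5.1).

**Scope.** The number $k$ is a fixed upper bound on the number of components, and the centers are bounded. The noise need not have a density, a mode at the origin, or a mean.

## 2 Problem Setup and Noise-Invariance Structure

### 2.1 Observation Model

Let $\mathcal G_{k,d}$ be the set of probability measures $\Gamma=\sum_{j=1}^k\pi_j\delta_{\mu_j}$ on the closed unit ball of $\mathbb R^d$. Zero weights and repeated centers are allowed. A law on $\mathbb R^d$ is *isotropic* if it is invariant under $O(d)$. Let $\mathcal F_\alpha$ consist of the isotropic laws with
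$$
\mathbb E|e\cdot\xi|^\alpha\le1\qquad\text{for unit vectors }e .
$$
We observe independent vectors
$$
X_i\sim\sum_{j=1}^k\pi_j\,(\delta_{\mu_j}*F_{ij}),\qquad F_{ij}\in\mathcal F_\alpha,\quad i=1,\dots,n. \tag{1}
$$
All $nk$ laws $F_{ij}$ are unknown. Other known bounds on the centers and on the moment reduce to this normalization by rescaling. Jensen's inequality gives $\mathcal F_\alpha\subseteq\mathcal F_{\alpha'}$ for $\alpha'\le\alpha$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $k$ and $\alpha$. We write $\nu(f)=\int f\,d\nu$.

### 2.2 Minimax Objective

Let $W_1$ be the 1-Wasserstein distance, and put
$$
\beta(\alpha):=\frac{\alpha}{\alpha+2k-2},\qquad \alpha_\star:=\frac{2k-2}{4k-3}<\frac12 .
$$
The function $\beta$ is increasing, and $\beta(\alpha_\star)=1/(4k-2)$.

**Theorem 2.1 (Minimax Rate).** *For $k\ge2$, $\alpha>0$ and $n\ge d\ge2$,*
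$$
\boxed{\ \inf_{\widehat\Gamma}\ \sup_{\Gamma\in\mathcal G_{k,d},\ F_{ij}\in\mathcal F_\alpha}\mathbb E\,W_1(\widehat\Gamma,\Gamma)\ \asymp\ \Big(\frac dn\Big)^{1/4}+n^{-1/(4k-2)}+n^{-\beta(\alpha)}.\ }
$$
*The implied constants depend only on $k$ and $\alpha$. The lower bound holds already for i.i.d. observations whose components have smooth unimodal densities.*

In particular, the Gaussian rate holds for multivariate Cauchy and Student components with at least one degree of freedom and bounded scales, even if the estimator is not told the family.

The hypothesis $d\ge2$ is necessary. On the line, a center at $0$ with noise uniform on $\{\pm1\}$ gives the same data as two noiseless centers at $\pm1$. The same example shows that the symmetry $\xi\overset{d}{=}-\xi$ is insufficient in every dimension.

### 2.3 Helmholtz Moments and Noise Invariance

A *view* is a map $\Pi x=e\cdot x+\mathrm i\,e'\cdot x$ from $\mathbb R^d$ to $\mathbb C$, where $e,e'$ are orthonormal. For $r>0$ and integers $\ell\ge0$, define
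$$
h^r_\ell(z):=\ell!\Big(\frac{2}{\mathrm ir}\Big)^{\ell}\int_0^{2\pi}e^{\mathrm i\ell\theta}\exp\!\big(\mathrm ir\operatorname{Re}(ze^{-\mathrm i\theta})\big)\,\frac{d\theta}{2\pi}. \tag{2}
$$
This superposition of plane waves solves $\Delta h+r^2h=0$. By the Jacobi–Anger expansion and Poisson's integral for the Bessel function $J_\ell$,
$$
h^r_\ell(z)=z^\ell\Lambda_\ell(r|z|),\qquad \Lambda_\ell(x)=\ell!\,(2/x)^\ell J_\ell(x)=\mathbb E\cos(xV_\ell), \tag{3}
$$
where $V_\ell$ has density proportional to $(1-v^2)^{\ell-1/2}$ on $(-1,1)$.

**Proposition 2.2 (Noise Invariance).** *Let $\xi$ have an isotropic law $F$, let $\varphi_F(r):=\mathbb E\cos(r\,e\cdot\xi)$, and let $\Pi$ be a view.*

*(i) Identity:* $\ \mathbb E\,h_\ell^r(\Pi(\mu+\xi))=\varphi_F(r)\,h_\ell^r(\Pi\mu)$.

*(ii) Boundedness:* $\ |h^r_\ell(z)|\le2^\ell\ell!\min(|z|,1/r)^\ell$.

*(iii) Attenuation: If $F\in\mathcal F_\alpha$ and $\alpha\le2$, then $1-2r^\alpha\le\varphi_F(r)\le1$.*

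*(iv) Variance: If $F\in\mathcal F_\alpha$, $\alpha\le2k-2$, $|\mu|\le1$, $\ell<k$, $r\le1$ and $r'\ge r$, then*
$$\mathbb E|h^{r'}_\ell(\Pi(\mu+\xi))|^2\le Cr^{\alpha-2k+2}.$$

*Proof.* Each plane wave in (2), composed with $\Pi$, has the form $e^{\mathrm ir\,u\cdot x}$ with $|u|=1$. Averaging over the noise multiplies it by $\varphi_F(r)$, which proves (i). The two bounds in (ii) follow from (3) and (2). Part (iii) follows from $1-\cos x\le2|x|^\alpha$. For (iv), combine (ii) with
$$
\min(|z|,1/r')^{2\ell}\le\min(1+|z|,1/r)^{2k-2}\le(1+|z|)^\alpha r^{\alpha-2k+2}
$$
and $|\Pi(\mu+\xi)|\le1+|e\cdot\xi|+|e'\cdot\xi|$. ∎

**Lemma 2.3 (Finitely Many Views).** *There are a finite set $\mathcal V$ of views and a constant $c_{\mathcal V}>0$, both depending only on $d$ and $k$, with the following property. For any $2k$ points of $\mathbb R^d$, some $\Pi\in\mathcal V$ satisfies $|\Pi x-\Pi y|\ge c_{\mathcal V}|x-y|$ for all pairs of these points.*

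*Proof.* The points determine at most $\binom{2k}2$ unit directions $v$. For small $c_{\mathcal V}$, a union bound shows that a uniform unit vector $e$ satisfies $|e\cdot v|\ge2c_{\mathcal V}$ for all of them with positive probability. Take a finite $c_{\mathcal V}$-net of the sphere and complete each of its elements to an orthonormal pair. ∎

### 2.4 Frequency Ladder and Algorithm

For $\alpha\le2$, define the frequencies
$$
r_t:=2^{-t/\alpha}r_0,\qquad t=0,1,\dots
$$
Here $r_0=r_0(k,\alpha)$ is a small constant, fixed after Lemma 3.1, with $r_0^\alpha\le1/4$. A *$t$-attenuation* of $\Gamma$ is a measure $\Gamma_t$ with
$$
(1-2^{-t-1})\,\Gamma\le\Gamma_t\le\Gamma .
$$
By Proposition 2.2, the expected empirical Helmholtz moments at frequency $r_t$ are exactly the moments of the $t$-attenuation
$$
\Gamma_t=\sum_j\pi_j\Big(\frac1n\sum_i\varphi_{F_{ij}}(r_t)\Big)\delta_{\mu_j}. \tag{4}
$$

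**Algorithm 1 (Helmholtz Moment Matching).**

1. Replace $\alpha$ by $\min(\alpha,\alpha_\star)$. Set $\rho=n^{-\beta(\alpha)}$ and $T=\lfloor\log_2(2/\rho)\rfloor$.
2. For $\Pi\in\mathcal V$, compute $\widehat M_{\Pi,t,\ell}=\frac1n\sum_ih_\ell^{r_t}(\Pi X_i)$. Use $\ell<2k$ when $t=0$, and $\ell<k$ when $1\le t\le T$.
3. A *candidate* $G$ consists of $\Gamma'\in\mathcal G_{k,d}$ and a $t$-attenuation $\Gamma'_t$ for each $t\le T$. Its moment array is $M(G)_{\Pi,t,\ell}=\Gamma'_t(h_\ell^{r_t}\circ\Pi)$.
4. Find a candidate that minimizes $\|M(G)-\widehat M\|_*$ to within $\rho$, where
$$
\|M\|_*:=\sum_{\Pi\in\mathcal V}\Big[\rho^{2-2k}\sum_{\ell<2k}|M_{\Pi,0,\ell}|+\sum_{t=1}^T(2^t\rho)^{2-k}\sum_{\ell<k}|M_{\Pi,t,\ell}|\Big].
$$
Return its measure $\Gamma'$ as $\widehat\Gamma$.

**Computational Cost.** Section 5 reduces the dimension to at most $k$. The entries of $M(G)$ are uniformly Lipschitz in the centers, weights and attenuation factors. The coefficients in $\|\cdot\|_*$ sum to at most $C\rho^{2-2k}\le C\rho\sqrt n$, so a grid of mesh $cn^{-1/2}$ suffices. Given the centers and weights, the objective splits over $t$. The search therefore takes $n^{O(k^2)}$ evaluations for fixed $k$ and $\alpha$.

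## 3 Moment Stability and Sample Complexity

The results of Sections 3.1 and 3.2 are deterministic and concern measures on the closed unit disc $\mathbb D\subset\mathbb C$. The longer proofs are in Appendices A and B.

### 3.1 Local Ingredients

Moment comparison usually relies on polynomial interpolation. The functions $h_\ell^r$ are not closed under multiplication. Substituting $h_\ell^r$ for $z^\ell$ in an interpolating polynomial causes an additive error that overwhelms the signal when centers collide. The following lemma gives a relative error. For a polynomial $p$, let $\|p\|$ be the sum of the moduli of its coefficients.

**Lemma 3.1 (Polynomial Transfer).** *For each $N\ge1$ there are $\bar r_N>0$ and $K_N<\infty$ such that the following holds for $0<r\le\bar r_N$. For every complex polynomial $p$ of degree less than $N$, there are $c_0,\dots,c_{N-1}\in\mathbb C$ with $\sum_\ell|c_\ell|\le K_N\|p\|$ and*
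$$
\Big|\operatorname{Re}\sum_{\ell<N}c_\ell h^r_\ell(z)-\operatorname{Re}p(z)\Big|\le K_Nr^2|p(z)|\qquad(z\in\mathbb D). \tag{5}
$$
*Consequently, every finite real signed measure $\nu$ on $\mathbb D$ satisfies*
$$
|\nu(p)|\le K_N\|p\|\max_{\ell<N}|\nu(h^r_\ell)|+K_Nr^2\int|p|\,d|\nu| . \tag{6}
$$

We now fix $r_0\le\min(1,\bar r_k,\bar r_{2k})$ with $r_0^\alpha\le1/4$ and $K_{2k}r_0^2\le1/2$.

Consider two probability measures on $\mathbb D$,
$$
\Gamma=\sum_{a=1}^k\lambda_a\delta_{z_a},\qquad\Gamma'=\sum_{a=k+1}^{2k}\lambda_a\delta_{z_a},
$$
with arbitrary $t$-attenuations $\Gamma_t$ and $\Gamma'_t$. Put $\nu_t:=\Gamma_t-\Gamma'_t$ and
$$
D_0:=\max_{\ell<2k}|\nu_0(h_\ell^{r_0})|,\qquad D_t:=\max_{\ell<k}|\nu_t(h_\ell^{r_t})|\quad(t\ge1).
$$

**Lemma 3.2 (Center Localization).** *For each $a\le2k$,*
$$\lambda_a\prod_{b\ne a}|z_a-z_b|\le CD_0 .$$

*Proof.* We may assume that $z_a$ is not repeated in the list. Let $p(z)=\prod_{b\ne a}(z-z_b)$, so that $\|p\|\le2^{2k-1}$. Since $p$ vanishes at all the other points,
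$$
|\nu_0(p)|=\int|p|\,d|\nu_0|\ge\tfrac12\lambda_a|p(z_a)|.
$$
Apply (6) with $N=2k$ and absorb its last term into the left side. ∎

The next lemma allows us to interpolate at only half of the points.

**Lemma 3.3 (Halving).** *From any list $z_1,\dots,z_{2k}\in\mathbb C$ one can select $k$ entries $y_1,\dots,y_k$ with the following property. If $Q_a$ is the product of the $k-1$ smallest of the numbers $|z_a-y_1|,\dots,|z_a-y_k|$, then*
$$
Q_a^{(2k-1)/(k-1)}\le3^{2k-1}\prod_{b\neq a}|z_a-z_b|\qquad\text{for all }a .
$$

*Proof.* Pair the entries greedily, each time removing a closest remaining pair. Select one entry from each pair.

Fix $a$ and consider the closed disc of radius $\tau\ge0$ about $z_a$. Call a pair *long* if its length exceeds $2\tau$. A long pair has at most one entry in the disc. Moreover, at most one long pair meets the disc. Indeed, if two did, their entries in the disc would have been available, and closer, when the earlier pair was formed.

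Hence, if the disc contains at least $2m$ entries, it meets at least $m$ pairs that are not long. The selected entries of these pairs lie within $3\tau$ of $z_a$.

Let $e_1\le\dots\le e_{2k-1}$ be the distances from $z_a$ to the other entries. Taking $\tau=e_{2m-1}$ shows that the $m$-th nearest selected entry is within $3e_{2m-1}$. Thus $Q_a\le3^{k-1}E$, where $E=e_1e_3\cdots e_{2k-3}$. Finally, $E^2\le e_1e_2\cdots e_{2k-2}$ and $E^{1/(k-1)}\le e_{2k-1}$. ∎

### 3.2 Inverse Inequality

**Theorem 3.4 (Multiscale Inverse Inequality).** *Let $\alpha\le2$, $0<\rho\le1$ and $T=\lfloor\log_2(2/\rho)\rfloor$. Then*
$$
W_1(\Gamma,\Gamma')\le C\Big[\rho+\rho^{2-2k}D_0+\max_{1\le t\le T}(2^t\rho)^{2-k}D_t\Big]. \tag{7}
$$

The frequency $r_t$ controls transport over distances of order $2^t\rho$. At that distance, a relative weight distortion of $2^{-t}$ costs only $\rho$.

### 3.3 Sample Complexity

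**Theorem 3.5 (Upper Bound in Fixed Dimension).** *For $d\ge2$, Algorithm 1 satisfies*
$$
\mathbb E\,W_1(\widehat\Gamma,\Gamma)\le C_{k,\alpha,d}\big(n^{-1/(4k-2)}+n^{-\beta(\alpha)}\big).
$$

*Proof.* We may assume $\alpha\le\alpha_\star$, and we must show that the risk is $O(\rho)$. Constants in this proof may depend on $d$.

Let $G^*$ be the candidate formed by $\Gamma$ and the attenuations (4), so that $\mathbb E\widehat M=M(G^*)$. The selected candidate $\widehat G$ satisfies
$$
\|M(\widehat G)-M(G^*)\|_*\le2\|\widehat M-\mathbb E\widehat M\|_*+\rho .
$$
Choose a view from Lemma 2.3 for the centers of $\Gamma$ and $\widehat\Gamma$. It decreases $W_1(\widehat\Gamma,\Gamma)$ by at most a constant factor, and it maps attenuations to attenuations. Theorem 3.4 gives
$$
W_1(\widehat\Gamma,\Gamma)\le C\big(\rho+\|\widehat M-\mathbb E\widehat M\|_*\big).
$$

Put $\gamma=(k-1)/\alpha-1/2$. Then $n^{-1/2}=\rho^{\gamma+1}$, and $\alpha\le\alpha_\star$ means $\gamma\ge2k-2$. By Proposition 2.2(ii) for $t=0$ and Proposition 2.2(iv) for $t\ge1$, the entry $\widehat M_{\Pi,t,\ell}$ has standard deviation at most $C2^{t\gamma}n^{-1/2}$. Therefore
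$$
\mathbb E\|\widehat M-\mathbb E\widehat M\|_*\le C\rho\Big[\rho^{\gamma+2-2k}+\sum_{t=1}^T(2^t\rho)^{\gamma+2-k}\Big]\le C\rho .
$$
The last sum is geometric, with $\gamma+2-k\ge k$ and $2^T\rho\le2$. ∎

## 4 Optimality via Tail Reassignment

### 4.1 Least Favorable Mixtures

An observation far in the tail says little about which center produced it. Reassigning tail mass according to a finite difference of order $k-1$ changes the weights while barely changing the data distribution.

**Proposition 4.1 (Tail Reassignment).** *For every $n$ there are two i.i.d. instances of (1), with mixing measures $\Gamma_\pm$, such that every estimator satisfies*
$$\max_\pm\mathbb E_\pm W_1(\widehat\Gamma,\Gamma_\pm)\ge c\,n^{-\beta(\alpha)} .$$
*The two instances have the same centers, at mutual distances at least $1/k$, and all weights are at least $1/(2k)$. Each noise law is a mixture of two centered spherical Gaussians.*

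*Proof.* Fix a unit vector $e$. For $j=0,\dots,k-1$, put
$$
x_j=j/k,\qquad\mu_j=x_je,\qquad b_j=\frac{(-1)^j}{k2^k}\binom{k-1}{j}.
$$
Then $\sum_j|b_j|=1/(2k)$, and $\sum_jb_jx_j^\ell=0$ for $0\le\ell\le k-2$. Let $\kappa$ be the $\alpha$-th absolute moment of $N(0,1)$, and set
$$
\sigma^\alpha=\frac1{2\kappa},\qquad R=n^{1/(\alpha+2k-2)},\qquad\tau=\frac{R^{-\alpha}}{6\max(1,\kappa)} .
$$
Define
$$
\mathbb P_\pm=\sum_j\Big[\frac{1-\tau}kN(\mu_j,\sigma^2I)+\tau\Big(\frac1k\pm b_j\Big)N(\mu_j,R^2I)\Big].
$$
The weight of $\mu_j$ is $1/k\pm\tau b_j\ge1/(2k)$. The Gaussian of scale $R$ carries a fraction at most $3\tau$ of this weight. Each noise law therefore has $\alpha$-th moment at most $\kappa(\sigma^\alpha+3\tau R^\alpha)\le1$. Comparing the masses at $\mu_0$ gives $W_1(\Gamma_+,\Gamma_-)\ge2\tau b_0/k\ge cn^{-\beta(\alpha)}$.

Let $g$ be the density of $N(0,R^2I)$. The density of $\mathbb P_-$ is at least $\tau g/(2k)$, and
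$$\int \frac{g(x-\mu_j)\,g(x-\mu_{j'})}{g(x)}\,dx=e^{x_jx_{j'}/R^2}.$$
Hence
$$
\chi^2(\mathbb P_+\|\mathbb P_-)\le8k\tau\sum_{\ell\ge k-1}\frac{(\sum_jb_jx_j^\ell)^2}{\ell!\,R^{2\ell}}\le3\tau R^{2-2k}\le\frac1{2n}.
$$
The $n$-fold products have Kullback–Leibler divergence at most $1/2$, and so total variation distance at most $1/2$. Le Cam's two-point inequality bounds the risk below by $W_1(\Gamma_+,\Gamma_-)/4$. ∎

### 4.2 Separated Mixtures

Let $\mathcal G^\delta_{k,d}\subset\mathcal G_{k,d}$ consist of the measures with exactly $k$ atoms whose weights and mutual distances are all at least $\delta$. Let $H(\widehat\Gamma,\Gamma)$ be the Hausdorff distance between the estimated and the true sets of centers.

**Theorem 4.2 (Centers versus Weights).** *Fix $d,k\ge2$, $\alpha>0$ and $0<\delta\le1/(2k)$. With suprema over $\Gamma\in\mathcal G^\delta_{k,d}$ and $F_{ij}\in\mathcal F_\alpha$,*
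$$
\inf_{\widehat\Gamma}\sup\mathbb E\,H(\widehat\Gamma,\Gamma)\asymp n^{-1/2},\qquad
\inf_{\widehat\Gamma}\sup\mathbb E\,W_1(\widehat\Gamma,\Gamma)\asymp n^{-1/2}+n^{-\beta(\alpha)} .
$$
*The implied constants depend on $d,k,\alpha,\delta$. One estimator attains both rates.*

The proof is in Appendix C. Since $\beta(\alpha)\ge1/2$ exactly when $\alpha\ge2k-2$, this is the threshold for estimating the weights at the parametric rate. By Proposition 4.1, knowing the centers would not lower it.

## 5 High-Dimensional Extension: Truncated PCA

Fix a smooth function $w_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For a large constant $L_0=L_0(\alpha)\ge2$, put
$$
L=L_0\sqrt d,\qquad w(x)=w_0(|x|/L),\qquad\widehat\Sigma=\frac1n\sum_iw(X_i)X_iX_i^\top .
$$
In expectation, the noise and the truncation add a multiple of the identity and rescale the weights. Neither operation changes the span of the centers.

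**Theorem 5.1 (Subspace Recovery).** *Let $d>k$, and let $\widehat V$ be the span of $k$ leading eigenvectors of $\widehat\Sigma$. Then*
$$
\mathbb E\sum_j\pi_j\operatorname{dist}(\mu_j,\widehat V)^2\le C\big(\sqrt{d/n}+d/n\big).
$$

The proof is in Appendix D.

*Proof of Theorem 2.1.* **Upper bound.** If $d\le k$, apply Theorem 3.5. Otherwise compute $\widehat V$ from the first $\lfloor n/2\rfloor$ observations, and project the remaining ones onto it. Conditionally on $\widehat V$, they follow (1) in dimension $k\ge2$, because projection preserves isotropy and the one-dimensional marginals of the noise. Theorem 3.5 estimates the projected mixing measure, with constants depending only on $k$ and $\alpha$. By Theorem 5.1 and Jensen's inequality, the expected $W_1$ distance between $\Gamma$ and its projection is at most $C(d/n)^{1/4}$.

**Lower bound.** Doss, Wu, Yang and Zhou [7, Theorem 1.1] prove that, for $k\ge2$, noise $N(0,I)$ and centers in a ball of constant radius, the minimax $W_1$ risk is of order $\min\{(d/n)^{1/4},1\}+n^{-1/(4k-2)}$. Multiplying their observations by a small constant depending on $\alpha$ gives a submodel of (1). Proposition 4.1 supplies the third term. ∎

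## 6 Conclusion and Limitations

In dimension at least two, rotational symmetry and half a moment give the same minimax rate as exact knowledge of Gaussian noise. Below the threshold $\alpha_\star$, a new term appears, caused by the uncertain assignment of tail mass to centers.

**Limitations.** We do not track the dependence of the constants on $k$, and the running time is polynomial only for fixed $k$. The estimator needs a bound on the scale, and it needs $\alpha$ when $\alpha<\alpha_\star$. Theorem 4.2 is for fixed dimension. We do not treat unknown elliptical shapes, or the one-dimensional model with identical components studied in [15].

## Related Works and Proof Roadmap

### Related Works

**Minimax Rates for Finite Mixtures.** Heinrich and Kahn [12] found the exponent $1/(4k-2)$ for known one-parameter families, using a cluster tree. Wu and Yang [21] obtained it for Gaussian noise by polynomial interpolation. Doss et al. [7] treated high dimension with PCA and projections, building on the spectral method of Vempala and Wang [19]. We borrow all of these devices. Unknown Gaussian covariances give slower rates: $n^{-1/12}$ for two components [11], $n^{-1/(8k-4)}$ for $k$ components [22], and $(d/n)^{1/(4k)}$ for a shared covariance [3]. The noise is parametric in all of these works.

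**Unknown Component Laws.** The papers [2, 4, 15] study translates of one unknown symmetric law on the line, with identifiability results for at most three components. Holzmann et al. [13] study identifiability of elliptical mixtures with specified families of generators. Gassiat et al. [10] deconvolve unknown noise that has independent blocks of coordinates. Our model assumes neither a common shape nor independent coordinates.

**Heavy-Tailed Mixtures.** The algorithms of [5, 6] cluster well-separated product distributions. Kalavasis et al. [16] use Fourier methods for translates of a base law whose characteristic function decays slowly. These works focus on computational efficiency as $k$ grows. Our focus is the exact statistical rate for fixed $k$.

**Complex Moments and Pseudoanalytic Functions.** Harmonic and Helmholtz test functions are established tools for locating point sources [8, 9]. Hundrieser et al. [14] use complex moments for uniform mixtures with a known kernel. The reduction to a first-order equation and the similarity principle in Appendix A are classical [1, 17, 18], as is the existence of pseudoanalytic functions with prescribed zeros. Lemma 3.1 is a version of the latter inside a fixed finite-dimensional space of bounded functions, with constants that remain bounded when zeros collide.

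### Proof Roadmap

| Result | Location | Main tool |
|---|---|---|
| Lemma 3.1 | Appendix A | Similarity principle and a dimension count |
| Theorem 3.4 | Appendix B | Spanning-tree cut and interpolation at $k$ points |
| Theorem 4.2 | Appendix C | Extrapolation to frequency zero |
| Theorem 5.1 | Appendix D | Axial symmetry of truncated second moments |

## Appendix A. Proof of the Polynomial Transfer Lemma

Constants in this appendix depend only on $N$, and $r$ is sufficiently small in terms of $N$. Let $B=\{|z|<4\}$ and $\bar\partial=\frac12(\partial_x+\mathrm i\partial_y)$. For $P=\sum_{\ell<N}c_\ell z^\ell$, put
$$f_P:=\operatorname{Re}\sum_{\ell<N} c_\ell h_\ell^r .$$

**Step 1 (A first-order equation).** Each $\Lambda_\ell$ is even and entire, with $\Lambda_\ell(0)=1$. By (3), $h_\ell^r=z^\ell+O(r^2)$ in $C^1(\overline B)$. In particular, the real function $u:=h_0^r$ is at least $1/2$ on $\overline B$.

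Both $u$ and $f=f_P$ solve the same Helmholtz equation, so $u\nabla f-f\nabla u$ is divergence-free. Hence there is a unique real function $\psi$ with
$$
\psi_y=uf_x-fu_x,\qquad\psi_x=-(uf_y-fu_y),\qquad\psi(0)=\operatorname{Im}P(0).
$$
Define $\Psi_P:=f+\mathrm i\psi/u$. It is smooth on $\overline B$ and real-linear in $P$. Since $\mathrm i\bar\partial\psi=-(u\bar\partial f-f\bar\partial u)$, we have
$$
\bar\partial\Psi_P=\frac{\bar\partial u}{u}\,\overline{\Psi_P},\qquad\Big|\frac{\bar\partial u}{u}\Big|\le Cr^2 . \tag{8}
$$
The $C^1$ estimates and the Cauchy–Riemann equations give $\nabla\psi=\nabla\operatorname{Im}P+O(r^2\|P\|)$. Thus $|\Psi_P-P|\le Cr^2\|P\|$ on $B$.

**Step 2 (The similarity principle [1, 18]).** Let $g=\bar\partial\Psi_P/\Psi_P$ where $\Psi_P\neq0$, and let $g=0$ elsewhere. By (8), $|g|\le Cr^2$ and $\bar\partial\Psi_P=g\Psi_P$ throughout $B$. The Cauchy transform
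$$
\omega(z)=\frac1\pi\int_B\frac{g(\zeta)}{z-\zeta}\,d\mathrm{Area}(\zeta)
$$
is continuous, belongs to $W^{1,2}_{\rm loc}$, and satisfies $\bar\partial\omega=g$ and $|\omega|\le Cr^2$ on $B$. The continuous function $\Phi_P:=e^{-\omega}\Psi_P$ satisfies $\bar\partial\Phi_P=0$ weakly, so it is holomorphic by Weyl's lemma. It has the same zeros as $\Psi_P$, and on $B$,
$$
|\Psi_P-\Phi_P|\le Cr^2|\Phi_P|,\qquad|\Phi_P-P|\le Cr^2\|P\| . \tag{9}
$$

**Step 3 (Prescribing zeros).** The case $p=0$ is trivial. Assume first that $p\neq0$ has simple roots. Factor $p=qv$, where $q$ is monic of degree $m$ with all its roots in $|z|\le2$, and $v$ has no roots there. Let
$$
\mathcal L:=\{P:\deg P<N,\ \Psi_P\text{ vanishes at every root of }q\}.
$$
This real vector space has dimension at least $2(N-m)$.

For $P\in\mathcal L$, write $P=qv_P+R_P$ with $\deg R_P<m$. The function $\Phi_P/q$ is holomorphic on $B$. For $z\in\mathbb D$, Cauchy's formula gives
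$$
\frac{\Phi_P(z)}{q(z)}-v_P(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=3}\frac{\Phi_P(\zeta)-P(\zeta)}{q(\zeta)(\zeta-z)}\,d\zeta .
$$
Here the term $R_P(\zeta)/(q(\zeta)(\zeta-z))$ contributes nothing, because all its poles lie inside the contour and it is $O(|\zeta|^{-2})$ at infinity. Since $|q|\ge1$ on the contour, (9) yields
$$
|\Phi_P(z)-q(z)v_P(z)|\le Cr^2\|P\|\,|q(z)|\qquad(z\in\mathbb D). \tag{10}
$$

By (9), (10) and $|q|\le3^N$ on $\mathbb D$, we have $\sup_{\mathbb D}|P|\le C\|v_P\|+Cr^2\|P\|$. Also $\|P\|\le N\sup_{\mathbb D}|P|$. For small $r$ this implies
$$
\|P\|\le C\|v_P\|\qquad(P\in\mathcal L). \tag{11}
$$
The real-linear map $P\mapsto v_P$ is therefore injective on $\mathcal L$. Its target, the polynomials of degree less than $N-m$, has real dimension $2(N-m)$, so the map is onto. Choose $P\in\mathcal L$ with $v_P=v$.

**Step 4 (Relative error).** Every root $\zeta$ of $v$ satisfies $1+|\zeta|\le3|z-\zeta|$ for $z\in\mathbb D$. Hence $\|v\|\le3^N|v(z)|$, and (11) gives $\|P\|\le C|v(z)|$ for every $z\in\mathbb D$.

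Now (10) reads $|\Phi_P-p|\le Cr^2|p|$ on $\mathbb D$. By (9), the same bound holds for $|\Psi_P-p|$. Taking real parts proves (5). Since $q$ is monic, some $z$ on the unit circle has $|q(z)|\ge1$. At this point, $\|P\|\le C|v(z)|\le C\|p\|$.

If $p$ has multiple roots, approximate it by polynomials with simple roots. The corresponding polynomials $P$ are bounded, and any limit point satisfies the same estimates.

To prove (6), multiply $p$ by a unimodular constant so that $\nu(p)\ge0$. Since $\nu$ is real, $\nu(p)=\nu(\operatorname{Re}p)$. Integrating (5) gives the claim. ∎

## Appendix B. Proof of the Inverse Inequality

Let $Z=\{z_1,\dots,z_{2k}\}$ and $\nu=\Gamma-\Gamma'$. We may assume $\nu\ne0$.

**Step 1 (Reduction to one cut).** Take a minimum spanning tree of $Z$. Deleting an edge splits $Z$ into a set $S$ and its complement, and the distance between these two sets equals the length of the edge. Transporting $\Gamma$ to $\Gamma'$ along the tree sends mass $|\nu(S)|$ across this edge. There are fewer than $2k$ edges, so some cut $S$, with $s:=\operatorname{dist}(S,Z\setminus S)\in(0,2]$, satisfies
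$$
W_1(\Gamma,\Gamma')\le2k\,s\,|\nu(S)| . \tag{12}
$$
If $s<2\rho$, we are done. Otherwise choose $t\in\{1,\dots,T\}$ with $2^t\rho\le s<2^{t+1}\rho$.

**Step 2 (Divided differences).** Extend $\mathbf 1_S$ to a locally constant function near $Z$. Let $\Omega$ be the union of the discs centered at the points of $S$ with a common radius in $[s/3,s/2]$, chosen to avoid tangencies. Its boundary has length at most $2\pi ks$ and lies at distance at least $s/3$ from $Z$. Also $\Omega\cap Z=S$.

For $x_0,\dots,x_m\in Z$ with $m<k$, repetitions allowed, Hermite's formula for divided differences gives
$$
\big|\mathbf 1_S[x_0,\dots,x_m]\big|=\Big|\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{d\zeta}{\prod_{b=0}^m(\zeta-x_b)}\Big|\le Cs^{-m}. \tag{13}
$$

**Step 3 (Interpolation at half of the points).** Take $y_1,\dots,y_k$ from Lemma 3.3. Let $p$ be the Hermite interpolant of $\mathbf 1_S$ at these nodes, of degree less than $k$. Newton's formula and (13) give $\|p\|\le Cs^{1-k}$.

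Fix $a$, and order the nodes by increasing distance from $z_a$. Comparing both $\mathbf 1_S$ and $p$ with the interpolant at the first $k-1$ nodes gives
$$
\mathbf 1_S(z_a)-p(z_a)=\big(\mathbf 1_S[y_1,\dots,y_{k-1},z_a]-\mathbf 1_S[y_1,\dots,y_k]\big)\prod_{b<k}(z_a-y_b).
$$
Thus $|\mathbf 1_S(z_a)-p(z_a)|\le Cs^{1-k}Q_a$.

Separating the cases $Q_a\le\rho^{k-1}$ and $Q_a>\rho^{k-1}$ shows that
$$
Q_a\le\rho^{k-1}+\rho^{-k}Q_a^{(2k-1)/(k-1)} .
$$
By Lemmas 3.2 and 3.3, $\lambda_aQ_a^{(2k-1)/(k-1)}\le CD_0$. Put $\mathcal E:=\sum_a\lambda_a|\mathbf 1_S(z_a)-p(z_a)|$. Since $s\ge\rho$ and $k\ge2$,
$$
s\,\mathcal E\le Cs^{2-k}\big(\rho^{k-1}+\rho^{-k}D_0\big)\le C\big(\rho+\rho^{2-2k}D_0\big). \tag{14}
$$

**Step 4 (Testing at frequency $r_t$).** The definition of attenuation gives $|\nu(S)-\nu_t(S)|\le2^{-t}$ and $|\nu_t|\le\Gamma+\Gamma'$. Hence
$$
|\nu(S)|\le2^{-t}+\mathcal E+|\nu_t(p)|,\qquad\int|p|\,d|\nu_t|\le2+\mathcal E .
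$$
Apply (6) with $N=k$ and $r=r_t$. Because $\alpha\le2$, we have $r_t^2\le2^{-t}$. Therefore
$$
s|\nu(S)|\le C\big(s2^{-t}+s\,\mathcal E+s^{2-k}D_t\big).
$$
Here $s2^{-t}<2\rho$ and $s^{2-k}\le(2^t\rho)^{2-k}$. Together with (12) and (14), this proves (7). ∎

## Appendix C. Proofs for Separated Mixtures

Constants in this appendix may depend on $d,k,\alpha,\delta$. For the upper bounds we may assume $\alpha\le2k-2$.

**Step 1 (Centers).** Take $r_0$ corresponding to the exponent $\min(\alpha,2)$. Over $\Gamma'\in\mathcal G^\delta_{k,d}$ and its $0$-attenuations $\Gamma_0'$, minimize
$$
\sum_{\Pi\in\mathcal V}\sum_{\ell<2k}\big|\widehat M_{\Pi,0,\ell}-\Gamma'_0(h^{r_0}_\ell\circ\Pi)\big|
$$
to within $n^{-1/2}$. Call the fitted centers $\widehat\mu_j$. Let $D$ be the largest difference between a fitted moment and the corresponding moment of (4). The statistics are bounded, so $\mathbb ED\le Cn^{-1/2}$.

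List the true and fitted centers as $x_1,\dots,x_{2k}$. All their weights are at least $\delta$, so Lemmas 2.3 and 3.2 give $\prod_{b\ne a}|x_a-x_b|\le CD$ for every $a$. The factors from the same family as $x_a$ are at least $\delta$. All factors from the other family, except possibly the smallest, are at least $\delta/2$. Hence the Hausdorff distance satisfies $H\le CD$.

**Step 2 (Extrapolated moments).** Let $r=n^{-1/(\alpha+2k-2)}$. For $\ell<k$, define
$$
g_\ell:=\sum_{m=1}^{2k-2}(-1)^{m+1}\binom{2k-2}{m}h_\ell^{mr}.
$$
Fix a component with center $\mu$ and noise $\xi$, and let $z=\Pi\mu$. Put $Y=e\cdot\xi+|z|V_\ell$, with $V_\ell$ independent of $\xi$. By Proposition 2.2(i) and (3),
$$\mathbb E\,h_\ell^{mr}(\Pi(\mu+\xi))=z^\ell\,\mathbb Ee^{\mathrm imrY}.$$
The binomial theorem then gives
$$
\big|\mathbb E\,g_\ell(\Pi(\mu+\xi))-z^\ell\big|\le\mathbb E\big|1-e^{\mathrm irY}\big|^{2k-2}\le Cr^\alpha\,\mathbb E|Y|^\alpha\le Cr^\alpha .
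$$
By Proposition 2.2(iv), the average $\widehat g_{\Pi,\ell}=\frac1n\sum_ig_\ell(\Pi X_i)$ has variance at most $Cr^{\alpha-2k+2}/n=Cr^{2\alpha}$. Consequently,
$$
\eta:=\sum_{\Pi\in\mathcal V}\sum_{\ell<k}\Big|\widehat g_{\Pi,\ell}-\sum_j\pi_j(\Pi\mu_j)^\ell\Big|\qquad\text{satisfies}\qquad\mathbb E\eta\le Cn^{-\beta(\alpha)} .
$$

**Step 3 (Weights).** Choose a probability vector $\widehat\pi$ that minimizes $\sum_{\Pi,\ell}|\widehat g_{\Pi,\ell}-\sum_j\widehat\pi_j(\Pi\widehat\mu_j)^\ell|$. Report the centers $\widehat\mu_j$ with the weights $\widehat\pi_j$.

If $H<\delta/2$, the centers can be labeled so that $|\widehat\mu_j-\mu_j|\le H$ for all $j$. Comparing $\widehat\pi$ with the feasible vector $\pi$ gives
$$
\sum_{\Pi\in\mathcal V}\sum_{\ell<k}\Big|\sum_j(\widehat\pi_j-\pi_j)(\Pi\mu_j)^\ell\Big|\le2\eta+CH .
$$
In some view the true centers are $c_{\mathcal V}\delta$-separated, so their Vandermonde matrix has a bounded inverse. Thus $\sum_j|\widehat\pi_j-\pi_j|\le C(\eta+H)$, and $W_1(\widehat\Gamma,\Gamma)\le C(\eta+H)$. If $H\ge\delta/2$, the last inequality follows from $W_1\le2$. Taking expectations proves the upper bounds.

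**Step 4 (Lower bounds).** The instances of Proposition 4.1 belong to $\mathcal G^\delta_{k,d}$, which gives the term $n^{-\beta(\alpha)}$.

For the term $n^{-1/2}$, take the same centers with equal weights and noise $N(0,\sigma^2I)$. Compare this mixture with its translate by $\varepsilon e$, where $\varepsilon=\min(\sigma,1/k)\,n^{-1/2}$. Both losses between the two mixing measures are at least $\varepsilon$. By convexity, the Kullback–Leibler divergence between the samples is at most $n\varepsilon^2/(2\sigma^2)\le1/2$. Le Cam's inequality completes the proof. ∎

## Appendix D. Proof of Subspace Recovery

**Step 1 (Radial tails).** Write $\xi=|\xi|\theta$, with $\theta$ uniform on the sphere and independent of $|\xi|$. We have $\mathbb E\theta_1^2=1/d$ and $\mathbb E\theta_1^4\le3/d^2$. The Paley–Zygmund inequality gives $\mathbb E|\theta_1|^\alpha\ge cd^{-\alpha/2}$. Hence every law in $\mathcal F_\alpha$ satisfies $\mathbb E|\xi|^\alpha\le C_\alpha d^{\alpha/2}$, and
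$$
\mathbb P(|\xi|>L-1)\le C'_\alpha L_0^{-\alpha}. \tag{15}
$$

**Step 2 (One component).** Let $X=\mu+\xi$ with $|\mu|\le1$. The matrix $\mathbb E\,w(X)XX^\top$ commutes with every orthogonal map that fixes $\mu$. It therefore equals $aI+b\mu\mu^\top$ for some scalars $a$ and $b$. We claim that $b\ge1/2$. If $\mu=0$, we may take $b=1$.

Otherwise choose coordinates with $\mu=me_1$, $m>0$. Then
$$
bm^2=\mathbb E\,g(me_1+\xi),\qquad g(x):=w(x)(x_1^2-x_2^2).
$$
Condition on $|\xi|$. If $|\xi|\le L-1$, then $w(X)=1$ and the conditional expectation is $m^2$.

For any value of $|\xi|$, the conditional expectation is an even function of $m$ that vanishes at $m=0$. By scaling, $|\partial_1^2g|\le C_0$, with $C_0$ depending only on $w_0$. The conditional expectation is therefore at most $C_0m^2/2$ in absolute value. It follows that
$$
b\ge1-(1+C_0/2)\,\mathbb P(|\xi|>L-1).
$$
By (15), this is at least $1/2$ when $L_0$ is large enough.

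Averaging over components and observations gives
$$
\mathbb E\widehat\Sigma=\bar aI+A,\qquad A=\sum_j\pi_j\bar b_j\mu_j\mu_j^\top,\qquad\bar b_j\ge\tfrac12 .
$$

**Step 3 (Concentration).** If $w(X)>0$, then $|\xi|\le3L_0\sqrt d$. For every unit vector $v$,
$$
\sqrt{w(X)}\,|v\cdot X|\le1+3L_0\sqrt d\,|v\cdot\theta| .
$$
The variable $\sqrt d\,v\cdot\theta$ has sub-Gaussian norm bounded by an absolute constant [20, Theorem 3.4.6]. Thus the variables $w(X_i)(v\cdot X_i)^2$ are independent, with sub-exponential norms at most $C$. Apply Bernstein's inequality and a union bound over a $1/4$-net of the sphere with at most $9^d$ points. For $E:=\widehat\Sigma-\mathbb E\widehat\Sigma$, this gives
$$
\mathbb E\|E\|_{\rm op}\le C\big(\sqrt{d/n}+d/n\big). \tag{16}
$$

**Step 4 (Perturbation without a gap).** The space $\widehat V$ is also a leading $k$-dimensional eigenspace of $\widehat\Sigma-\bar aI=A+E$. Since $A\succeq0$ has rank at most $k$, Weyl's inequality bounds the $(k+1)$-st eigenvalue of $A+E$ by $\|E\|_{\rm op}$. Hence $v^\top Av\le2\|E\|_{\rm op}$ for every unit vector $v\perp\widehat V$.

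The compression of $A$ to $\widehat V^\perp$ has rank at most $k$. Taking its trace gives
$$
\tfrac12\sum_j\pi_j\operatorname{dist}(\mu_j,\widehat V)^2\le2k\|E\|_{\rm op}.
$$
Together with (16), this proves Theorem 5.1. ∎
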